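\documentclass[12pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Leak}{\mathcal{L}}
\newcommand{\Reg}{\mathcal{R}}

\title{Robustly Credible Second-Price Auctions\\ Must Expose Losing Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how much a seller must learn about losers to run a robustly credible second-price auction. There are $n\ge3$ bidders with independent values from a common bounded density with bounded support. Communication is private and may be randomized. Suppose the outcome is accurate to a relative increment $\Delta\le\varepsilon$. Suppose also that, under every regular prior with a nonbinding reserve, undetectable deviations (which may withhold the object) raise expected revenue by at most a fraction $\varepsilon$. For small $\varepsilon$ and each $k\ge3$, the seller then learns the $k$th highest value to within order $\varepsilon$ with probability almost $2/k$ or more. The least possible leakage about values below the price is asymptotically $(\sum_{k=3}^n 2/k)\log_2(1/\varepsilon)$ bits. If bidders cannot randomize, $\Delta$ replaces $\varepsilon$ in both conclusions. Ascending auctions that admit two bidders at a time attain these bounds.
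\end{abstract}

How much must a seller learn about losing bidders before she can be trusted to run a second-price auction? The outcome does not depend on values below the price, and bidders have reasons to keep those values secret \citep{RTK1990}. \citet{NO2026} show that complete secrecy is incompatible with prior-free credibility in deterministic protocols on a finite set of values. The violations they identify occur when two opponents both have the highest possible value, which happens at a vanishing share of profiles on a fine grid. Their theorem therefore leaves open whether credibility requires any substantial disclosure. They also leave open the roles of continuous values and private randomization. For a Bayesian form of credibility, we show that the required disclosure is substantial, and we compute it.

The seller in our model questions bidders privately. Both sides may randomize, and messages need not resemble bids. The protocol must deliver the second-price outcome up to a relative increment $\Delta$. It is \emph{robustly $\varepsilon$-credible} if no undetectable deviation raises expected revenue by more than a fraction $\varepsilon$, under any regular prior for which the second-price auction needs no reserve. An English auction with a small increment has this property. Bidders can thus trust such a protocol without knowing which of these priors the seller holds.

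Consider an English auction that admits two bidders at a time. When one quits, the next bidder in line is invited to join at the current price. Suppose three values are 40, 25, and 9. If the two high bidders start, the clock stops at 25, and the third bidder reveals only that his value is below 25. If he is one of the starters, he quits at 9 and the seller learns his value. With symmetric bidders, this happens with probability $2/3$. In general, the bidder with the $k$th highest value joins when at most one of the $k-1$ higher bidders precedes him, which has probability $2/k$.

No robustly credible protocol does appreciably better. For small $\varepsilon\ge\Delta$, the transcript locates the $k$th highest value to within order $\varepsilon$ with probability almost $2/k$ or more (Theorem~\ref{thm:main}). Besides the price, the seller must therefore learn on average about
\[
c_n=\sum_{k=3}^n\frac2k
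\]
losing values. This number is 2.86 with ten bidders and grows like $2\ln n$. If answers are deterministic, she learns these values to within $3\Delta$, even when $\Delta$ is far smaller than $\varepsilon$ (Theorem~\ref{thm:det}). Randomized answers remove the dependence on $\Delta$. Table~\ref{tab:law} gives the resulting minimum leakage (Theorem~\ref{thm:law}).

\begin{table}[t]
\centering
\begin{tabular}{ll}
\hline
Requirement besides accuracy $\Delta$ & Least leakage, in bits\\
\hline
None & $o(1)$\\
Robust $\varepsilon$-credibility, randomized answers & $(c_n+o(1))\log_2(1/\varepsilon)$\\
Robust $\varepsilon$-credibility, deterministic answers & $(c_n+o(1))\log_2(1/\Delta)$\\
\hline
\end{tabular}
\caption{Information about values below the price, as $\varepsilon\to0$ with $\Delta\le\varepsilon$}
\label{tab:law}
\end{table}

The proof follows the seller's beliefs under a truncated equal-revenue prior. At this prior she loses almost nothing by treating bidders one at a time and simulating their rivals. Credibility then requires that no bidder's answers make one price she could still explain much more profitable than the prices his rivals actually set. While three bidders remain in contention, these restrictions preserve the shape of every posterior above the current price. Low values can only be excluded gradually and in increasing order, and at each price two bidders must be known to have nearly reached it. Either of the two is exposed if his value lies at that price.

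The hypothesis differs from the prior-free credibility of \citet{NO2026}. It tolerates small gains, but it counts deviations that lose revenue at some profiles. The lower bounds allow the seller to withhold the object and place no limit on her computation. They do not cover a protocol that is credible under just one arbitrary prior.

\citet{AL2020} introduced credibility and showed that the ascending auction is the only credible, strategy-proof, optimal auction in their class. Their theorem uses finitely many types, exact credibility, and dominant strategies in the extensive form. We obtain an approximately ascending structure without these assumptions, at the cost of requiring credibility across priors. \citet{KKR2024} study a similar robustness requirement for shill bidding. \citet{FW2020} define a multiplicative $\varepsilon$-credibility, and use an equal-revenue prior with one real bidder to defeat a particular cryptographic auction. Admitting bidders only when they are needed is the idea of the ascending-join protocol of \citet{HH2026}, who compare protocols by inclusion of their privacy violations. Our construction adds decoy answers to it, in the spirit of randomized response \citep{Warner1965}. \citet{EEM2021} measure privacy loss in mechanisms by mutual information. \citet{FJS2010} and \citet{Ada2014} quantify the trade-off between privacy and communication in two-bidder second-price auctions, where the seller's incentives play no role. The Appendix contains the construction and the proof of Theorem~\ref{thm:det}.

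\section{Accuracy, Credibility, and Disclosure}\label{sec:model}

There is one object and there are $n\ge3$ bidders with private values in $V=[1,\infty)$. The lower endpoint normalizes the minimum price. Write $v_{(k)}$ for the $k$th highest value.

\begin{definition}[Randomized query protocol]
There are countably many possible queries and answers. The seller and the bidders hold independent private random seeds. A \emph{history} lists the queries so far, with their recipients and answers. At a nonterminal history, the seller uses the history and her seed to choose a query and its recipient. His answer is a function of his value, his seed, and the queries he has received. A terminal history specifies a winner and his payment, and losers pay nothing. All maps are measurable, and at every profile a terminal history is reached with probability one. The protocol has \emph{deterministic answers} if bidders do not use their seeds.
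\end{definition}

A bidder's \emph{observation} consists of his own queries, answers, allocation, and payment. Queries may contain unverifiable reports about other bidders. Bidders answer as prescribed, also when the seller deviates.

As in any communication protocol \citep{BJKS2004}, the probability of reaching a history $z$ at profile $v$ has the form
\begin{equation}\label{eq:product}
c(z)\prod_i p_i(z\mid v_i),
\end{equation}
where $p_i(z\mid v_i)$ is the probability that $i$ gives the answers recorded in $z$. A value is \emph{consistent} with $z$ for $i$ if this probability is positive. Independent values remain independent conditional on $z$.

\begin{definition}[Accuracy]
A protocol is \emph{$\Delta$-accurate} if the following holds with probability one at every profile. If $w$ wins and $\ell=\max_{j\ne w}v_j$, then $(1+\Delta)v_w\ge\ell$, and $w$ pays between $\ell/(1+\Delta)$ and $(1+\Delta)\ell$.
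\end{definition}

\subsection{Credibility across Priors}

A \emph{prior} is a distribution from which values are drawn independently. Write a value as $v(q)$, where the quantile $q$ is uniform on $(0,1)$ and $v(\cdot)$ is nonincreasing. The revenue curve is $R(q)=qv(q)$, and the virtual value is $R'(q)$. Let $\Reg$ be the set of priors with bounded support in $V$ and a concave, nondecreasing revenue curve. These are the regular priors with a nonbinding reserve, and they may have an atom at the top. For them the second-price auction is optimal, and
\begin{equation}\label{eq:myerson}
\E\,v_{(2)}=\E\max_iR'(q_i)
\end{equation}
\citep{Myerson1981}.

A \emph{run} is any procedure by which the seller queries bidders and then awards the object to at most one of them. An observation of bidder $i$ is \emph{explained} if it has positive probability under the protocol at $(v_i,\widehat v_{-i})$ for some $\widehat v_{-i}\in V^{n-1}$. A run is \emph{safe} under a prior if, with probability one under that prior, it ends and every bidder's observation is explained.

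\begin{definition}[Robust credibility]
A protocol is \emph{robustly $\varepsilon$-credible} if, under every prior in $\Reg$, every safe run has expected revenue at most $1+\varepsilon$ times that of the protocol.
\end{definition}

\subsection{Two Measures of Disclosure}

We evaluate disclosure when the seller is honest and values are independent draws from a distribution $F$ on $V$. Throughout, $F$ has a bounded density and bounded support. It need not be regular, and the protocol may depend on it. Let $Z$ be the terminal history.

\emph{Estimates} are functions $\widehat v_1(Z),\ldots,\widehat v_n(Z)$. They \emph{locate the $k$th highest value within $r$} if $|\widehat v_i(Z)/v_i-1|\le r$ for the bidder $i$ of rank $k$.

Following \citet{NO2026}, call a bidder a \emph{low loser} if his value is below $v_{(2)}$.

\begin{definition}[Leakage]
The \emph{leakage} of a protocol $P$ is
\[
\Leak(P)=\sum_i\Pr(i\text{ is a low loser})\;I\bigl(v_i;Z\mid v_{-i},\ i\text{ is a low loser}\bigr),
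\]
where $I$ is conditional mutual information in bits.
\end{definition}

Leakage is zero exactly when, apart from null sets, changing a low loser's value below the price leaves the distribution of $Z$ unchanged. This is lower-tail contextual privacy, stated for randomized protocols. Accuracy alone requires almost no leakage. A descending clock over the support of $F$ reveals about a low loser at most whether he is in the same increment as the price. This event has probability $O(\Delta)$, so the leakage tends to zero with $\Delta$.

\section{Credibility Forces the Seller to Learn Losing Values}\label{sec:main}

\begin{theorem}[Exposure of losers]\label{thm:main}
Fix $n\ge3$, $F$, and $\delta>0$. There are $C$ and $\varepsilon_0>0$ with the following property. If $0<\Delta\le\varepsilon\le\varepsilon_0$, every $\Delta$-accurate, robustly $\varepsilon$-credible protocol admits estimates that, for each $k=3,\ldots,n$, locate the $k$th highest value within $C\varepsilon$ with probability at least $2/k-\delta$.
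\end{theorem}

We first bound what the seller can collect from one bidder. We then derive the shape of her posteriors, find two vulnerable bidders at each price, and count them. Fix a protocol as in the theorem, with $\varepsilon<1$, and put $\gamma=1/(1+\varepsilon)$. The protocol is also $\varepsilon$-accurate. The symbol $C_n$ denotes constants depending only on $n$.

\subsection{One Bidder against Simulated Rivals}

For $H\ge16$, let $\Phi_H$ be the prior with $v(q)=\min\{1/q,H\}$. Its revenue curve is $\min\{Hq,1\}$, so $\Phi_H\in\Reg$.

A \emph{solo run} against bidder $i$ is a procedure that communicates only with $i$ and, with probability one, ends by giving him an explained observation. For example, the seller can simulate opponents with values of her choice. By \eqref{eq:product}, she can also \emph{switch} at any history to other opponents' values consistent with it. She redraws the simulated seeds conditional on the history and completes the protocol. The result is a possible honest execution at the new profile.

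\begin{lemma}[Revenue from one bidder]\label{lem:solo}
For every $H\ge16$, a solo run collects at most $1+C_n\varepsilon$ in expectation under $\Phi_H$.
\end{lemma}

\begin{proof}
Suppose a solo run against $i$ collects $X$. Construct a run of the whole auction as follows. The seller approaches the other bidders in turn, simulating for each of them opponents with value $\gamma^2H$. If none wins, she conducts the solo run against $i$. Once someone wins, she simulates opponents with value $3H$ for all remaining bidders, who therefore lose. This run is safe under $\Phi_H$.

Against opponents at $\gamma^2H$, a bidder with value $H$ wins and pays at least $\gamma^3H$, and a bidder with value below $\gamma^3H$ loses. Each approach thus earns at least $\gamma^3$ in expectation, and leaves the object unsold with probability at least $a_1=1-1/(\gamma^3H)\ge1/2$.

Put $a_0=1-1/H$. By \eqref{eq:myerson}, $\E\,v_{(2)}=H(1-a_0^n)=\sum_{m=0}^{n-1}a_0^m$. Honest revenue is at most $\gamma^{-2}v_{(2)}$. Credibility gives
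\[
\gamma^3\sum_{m=0}^{n-2}a_1^m+a_1^{n-1}X\le\gamma^{-3}\sum_{m=0}^{n-1}a_0^m.
\]
Since $0\le a_0-a_1\le\varepsilon$, the claim follows.
\end{proof}

Unless stated otherwise, probabilities in the rest of this section refer to $\Phi_H$. We work with quantiles, so \emph{smaller numbers stand for higher values}. At a history $z$, let $\mu_i$ be the posterior law of $q_i$, and let $A_i$ be its distribution function. Histories are countable, so $A_i$ is continuous.

Call $s\in[2/H,1)$ \emph{available against $i$} if some opponents' profile consistent with $z$ has highest value $1/s$. Define
\[
W_i=\sup\Bigl\{\frac{A_i(\gamma s)}{\gamma s}: s\text{ is available against }i\Bigr\},
\]
with $W_i=0$ if no point is available. If the seller switches to a profile with highest value $1/s$, bidder $i$ wins whenever $q_i<\gamma s$, and he then pays at least $\gamma/s$. From $z$, she can therefore secure an expected payment as close to $\gamma^2W_i$ as she wishes, or more.

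The next lemma says that a rival's true value is nearly a best price for as long as it is available.

\begin{lemma}[A rival's value is nearly optimal]\label{lem:rival}
Let $i\ne j$. For almost every $s\in[2/H,1)$ and every $\lambda>0$, conditional on $q_j=s$, the probability of reaching a history at which $s$ is available against $i$ and $|A_i(s)-sW_i|>\lambda$ is at most $C_n\varepsilon/\lambda$.
\end{lemma}

\begin{proof}
Let the seller face bidder $i$ alone, simulating $j$ with quantile $s$ and the others with independent uniform quantiles. Initially $s$ is available. It can become unavailable only through a simulated answer, which she can foresee, and it then stays unavailable. She pauses at the first history at which $|A_i(s)-sW_i|>\lambda$, or at the last one at which $s$ is available, whichever comes first. She then switches to a profile that nearly attains $W_i$.

Evaluate all quantities at the pause. Lemma~\ref{lem:solo} gives $\gamma^2\E W_i\le1+C_n\varepsilon$. Because $A_i$ is the distribution function of $q_i$ given everything she knows, $\E A_i(u)=u$ for each $u$. Now write
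\[
A_i(s)-sW_i=\bigl[A_i(s)-A_i(\gamma s)\bigr]-\bigl[sW_i-A_i(\gamma s)\bigr].
\]
Both brackets are nonnegative, the second because $s$ is available. Each has expectation at most $C_n\varepsilon$. Markov's inequality completes the proof.
\end{proof}

\subsection{Three Contenders Preserve the Shape of Beliefs}

Lemma~\ref{lem:rival} restricts a bidder's posterior only at his rivals' possible values. The protocol might evade this restriction by having everyone reveal a sparse list of possible values. We show that it cannot do so while three bidders remain in contention.

Fix $\theta\in(0,1/16]$, take $\kappa>0$ sufficiently small given $n$ and $\theta$, and suppose $\varepsilon\le\kappa^6$. Set
\[
H=\kappa^{-2},\qquad \eta=\varepsilon/\kappa^3\le\kappa^3.
\]
Constants in $O(\cdot)$ may depend on $n$ and $\theta$. They do not depend on $\kappa$, $\varepsilon$, the protocol, or the point $x$ chosen next.

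Fix $x\in[\theta,1-\theta]$ and put $d(s)=\max\{\eta,|s-x|\}$. At a given history, we use the following terms.
\begin{itemize}
\item A point $s$ is an \emph{anchor for $i$} if $|A_i(s)-sW_i|\le\kappa d(s)$. The anchors form a closed set containing $0$.
\item A point $s\in[2/H,1)$ is \emph{good for $j$} if the value $1/s$ is consistent for $j$, $A_j(s)<1$, and $s$ is an anchor for every $i\ne j$ against whom it is available.
\item Let $\beta$ be the sum over $j$ of $\mu_j$ restricted to the points that are not good for $j$. The history is \emph{clean} if $\int d(s)^{-1}\,\beta(\mathrm ds)\le\kappa$. At a clean history, $\beta(I)\le\kappa\sup_Id$ for every interval $I$.
\end{itemize}
Let $b_j=\min\{s:A_j(s)=1\}$ and $b=\min_jb_j$. If $2/H\le s<b_l$, bidder $l$ has a consistent value below $1/s$. Hence
\begin{equation}\label{eq:open}
\text{a good point $s$ of $j$ is available against $i\ne j$ if $s<b_l$ for all $l\notin\{i,j\}$.}
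\end{equation}

\begin{lemma}[Histories are usually clean]\label{lem:clean}
With probability $1-O(\kappa)$, every history that is reached is clean.
\end{lemma}

\begin{proof}
Let $Y=\sum_j\mathbf1\{q_j\text{ is at some time not good for }j\}/d(q_j)$. Almost surely, each true value is always consistent and $A_j(q_j)<1$. We have $\int d(s)^{-2}\,\mathrm ds\le4/\eta$, and $d\ge\theta/2$ on $[0,2/H]$. Lemma~\ref{lem:rival}, applied with $\lambda=\kappa d(s)$, therefore gives
\[
\E Y=O\Bigl(\frac{\varepsilon}{\kappa\eta}+\frac1H\Bigr)=O(\kappa^2).
\]
At each history $z$, the integral that defines cleanliness is at most $\E[Y\mid z]$. Apply Doob's maximal inequality to this martingale.
\end{proof}

For $u^*\in[x,x+3\eta]$, say that bidder $i$ is \emph{flat up to $u^*$} if
\[
A_i(u)=uW_i+O(\kappa d(u))\qquad\text{for all }u\in[0,u^*].
\]
Say that a set is \emph{dense up to $u^*$} if, after adding the point $0$, it has a point weakly on each side of every $u\in[0,u^*]$ within distance $O(\kappa d(u))$. We use two observations, each a bounded number of times. Both rely on $d$ being 1-Lipschitz, so that it changes by at most a factor of two over such distances.
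\begin{enumerate}[label=(\Roman*)]
\item \emph{If the anchors for $i$ are dense up to $u^*$, then $W_i=O(1)$ and $i$ is flat up to $u^*$.} An anchor at or above $x$ gives $W_i\le(1+\kappa)/\theta$. Monotonicity of $A_i$ between nearby anchors gives flatness.
\item \emph{If the history is clean and $A_j(u)=cu+O(\kappa d(u))$ on $[0,u^*+\eta]$ for some $c\ge\theta$, then the good points of $j$ are dense up to $u^*$.} Take an interval of length $M\kappa d(u)$ adjacent to $u\le u^*$, where $M$ is a large constant. For small $\kappa$, it either reaches $0$ or lies in $[0,u^*+\eta)$. In the second case its $\mu_j$-mass is at least $(\theta M-O(1))\kappa d(u)$, while its $\beta$-mass is at most $2\kappa d(u)$. It thus contains a good point.
\end{enumerate}

Call bidder $i$ \emph{active} if $W_i\ge\theta$. Let $\Gamma_j$ be the closure of the set consisting of $0$ and the good points of $j$ below $b$. By \eqref{eq:open}, every point of $\Gamma_j$ is an anchor for every $i\ne j$. Put $\Gamma=\bigcup_j\Gamma_j$ and $y=\max\Gamma\le b$. The value $1/y$ plays the role of the current price.

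\begin{lemma}[Three active bidders]\label{lem:three}
At a clean history with at least three active bidders and $y>x+4\eta$, every bidder is flat up to $x+3\eta$.
\end{lemma}

\begin{proof}
Suppose $u<u'$ are anchors for an active bidder $l$ who has no good point in $(u,u')$. Then $A_l(u')-A_l(u)\le\beta((u,u'))$, so
\begin{equation}\label{eq:short}
u'-u\le\frac{3\kappa}{\theta}\max\{d(u),d(u')\}.
\end{equation}
Call an interval \emph{short} if it satisfies \eqref{eq:short}.

Consider a gap of $\Gamma$, meaning a component of $(0,y)\setminus\Gamma$. Its endpoints belong to sets $\Gamma_j$ and $\Gamma_{j'}$. Some active bidder differs from both $j$ and $j'$. The two endpoints are anchors for him, and he has no good point between them. Every gap is therefore short.

Now fix $i$, and let $I$ be a component of $(0,y)\setminus\bigcup_{j\ne i}\Gamma_j$. An active bidder $l\ne i$ has no good point in $I$, and all points of $\Gamma_i$ are anchors for him. The closed convex hull of $I\cap\Gamma_i$ is thus short, a single point, or empty. The rest of $I$ consists of at most two gaps. Hence $I$ is covered by at most three adjacent short intervals, and its length is $O(\kappa d(u))$ for every $u\in I$.

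If $I$ contains a point $u\le x+3\eta$, then $y-u\ge d(u)/3$, so $I$ ends before $y$. Both of its endpoints are then anchors for $i$. The anchors for $i$ are therefore dense up to $x+3\eta$, and (I) applies.
\end{proof}

\subsection{Two Bidders at Each Price}

Let $\rho_x$ be the first history at which $y\le x+4\eta$, or fewer than three bidders are active, or the protocol ends. A single answer may carry a great deal of information. The next lemma shows that it still cannot move the current price past $1/x$.

\begin{lemma}[No jumps]\label{lem:jump}
Suppose all histories up to and including $\rho_x$ are clean. Then at $\rho_x$ we have $b>x+\eta$, two bidders each have good points dense up to $x$, and every bidder is flat up to $x$. Moreover, $\rho_x$ is not terminal.
\end{lemma}

\begin{proof}
The empty history is not terminal, and there $y=1$ and every $W_i=1$. Thus $\rho_x$ has a predecessor, to which Lemma~\ref{lem:three} applies. Let $i$ give the last answer. The other posteriors do not change, so $b_l>x+4\eta$ for all $l\ne i$.

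Two bidders $j,j'\ne i$ were active at the predecessor. By (II), the good points of each at $\rho_x$ are dense up to $x+2\eta$. By \eqref{eq:open}, those below $x+4\eta$ are anchors for $i$. By (I), $i$ is flat up to $x+2\eta$.

If $A_i(x+\eta)=1$, flatness gives $W_i\ge1/2$ and then $A_i(x+2\eta)\ge1+\eta/2-O(\kappa\eta)>1$, which is impossible. Hence $b>x+\eta$. Every bidder differs from $j$ or from $j'$, so \eqref{eq:open} and (I) make everyone flat up to $x$.

Finally, take any bidder $l$. Flatness gives $A_l(x/2)\le1/2+O(\kappa)$, so he has a consistent value below $2/x$. Both $j$ and $j'$ have consistent values above $4/x$. Accuracy therefore prevents the protocol from ending at $\rho_x$ with $l$ as the winner.
\end{proof}

Say that a bidder is \emph{marked at $x$} if, at $\rho_x$, all his good points are at most $x+2\eta/\kappa$. Provided his true quantile is good, the seller then knows that his value is nearly $1/x$ or higher.

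\begin{lemma}[Two marked bidders]\label{lem:two}
With probability $1-O(\kappa)$, the conclusions of Lemma~\ref{lem:jump} hold and $\rho_x$ satisfies one of the following:
\begin{enumerate}[label=(\alph*)]
\item The posterior probability that at least three bidders have $q_i\le x$ is at most $2n\theta$.
\item Two bidders are marked at $x$, and each has $A_i(x)\ge1-2\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
The expected posterior mass of a fixed interval is at most its length. By Lemma~\ref{lem:clean} and Markov's inequality, with probability $1-O(\kappa)$ all histories are clean and, at $\rho_x$,
\[
\sum_i\mu_i\bigl((x,x+4\eta]\bigr)\le\frac\eta\kappa,
\qquad
\sum_i\mu_i\bigl((x,x+2\eta/\kappa]\bigr)\le\kappa.
\]
Assume this event. The total mass of $\beta$ is at most $\kappa$, so every marked bidder has $A_i(x)\ge1-2\kappa$.

By flatness, an inactive bidder has $A_i(x)\le2\theta$. If fewer than three bidders are active, (a) follows.

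Otherwise $y\le x+4\eta$. Let $l$ and $l'$ have the smallest and second-smallest of the numbers $b_j$. Every good point of $l$ lies below $b_l=b$, and is therefore at most $y$. Thus $l$ is marked, and flatness gives $W_l\ge3/4$.

Let $s>x+4\eta$ be a good point of $l'$. Since $s<b_{l'}$, it is an anchor for $l$ by \eqref{eq:open}. Bidder $l$ has no good point in $(x+4\eta,s]$, so
\[
W_l(s-x)\le A_l(s)-A_l(x)+\kappa(s-x)+O(\kappa\eta)\le\frac\eta\kappa+2\kappa(s-x)+O(\kappa\eta).
\]
It follows that $s-x\le2\eta/\kappa$. Hence $l'$ is also marked.
\end{proof}

\subsection{Counting the Exposed Bidders}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Approximate the density of $1/v$ under $F$, in $L^1$, by a Lipschitz density $g$ with compact support in $(0,1)$. We can arrange that replacing $F$ changes the probability of any event by at most $\delta/2$. Let $G$ be the distribution function of $g$, and let $\bar g$ be the maximum of $g$. Fix a small $\alpha>0$, and take $\theta$ so small that $g$ is supported in $[3\theta,1-3\theta]$. From now on, constants in $O(\cdot)$ may also depend on $g$ and $\alpha$. Write $\Pr_g$ and $\E_g$ when the $q_i$ are independent with density $g$. This law has likelihood ratio $\Lambda=\prod_ig(q_i)\le\bar g^n$ relative to the one used so far.

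\emph{The estimates.} Consider the multiples $x$ of $\eta$ in $[\theta,1-\theta]$, and call $(x-\eta,x]$ the \emph{window} of $x$. Let $\widehat q_i$ be the smallest such $x$ at which $i$ is marked, or $1$ if there is none. Put $\widehat v_i=1/\widehat q_i$. Each $\rho_x$ is an initial segment of $Z$, so these are functions of $Z$.

Apply Lemma~\ref{lem:rival} with $\lambda=\kappa\eta$. With probability $1-O(\kappa^2)$, under either law, every true quantile is good at every history for every $x$. On this event, $q_i\le\widehat q_i+2\eta/\kappa$. If $i$ is marked at the point whose window contains $q_i$, then also $\widehat q_i<q_i+\eta$. In that case
\[
\Bigl|\frac{\widehat v_i}{v_i}-1\Bigr|=\frac{|q_i-\widehat q_i|}{\widehat q_i}\le\frac{2\eta}{\theta\kappa}=C\varepsilon,
\qquad\text{where }C=\frac{2}{\theta\kappa^4}.
\]
It remains to bound the probability that the bidder of rank $k$ is marked at his own window.

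\emph{One window.} Fix $k\ge3$ and a grid point $x$ with $G(x)\ge\alpha$. Let $E_x$ be the event that exactly $k$ bidders have $q_i\le x$. Let $N_x$ be the number of bidders who are marked at $x$ and lie in its window.

Consider a history $\rho_x$ as in Lemma~\ref{lem:two}(b), and one of its two marked bidders $i$. Flatness, with an integration by parts for the second formula, gives
\[
\int_{x-\eta}^xg\,\mathrm dA_i=\eta\bigl(W_ig(x)+O(\kappa)\bigr),
\qquad
\int_0^xg\,\mathrm dA_i=W_iG(x)+O(\kappa).
\]
When $q_i\le x$, the event $E_x$ depends only on the other quantiles, which are conditionally independent of $q_i$. Therefore
\begin{align*}
\E\bigl[\Lambda;\,E_x,\ x-\eta<q_i\le x\mid\rho_x\bigr]
&=\eta\frac{g(x)}{G(x)}\,\E\bigl[\Lambda;\,E_x,\ q_i\le x\mid\rho_x\bigr]+O(\kappa\eta)\\
&=\eta\frac{g(x)}{G(x)}\,\E\bigl[\Lambda;\,E_x\mid\rho_x\bigr]+O(\kappa\eta),
\end{align*}
where the last step uses $A_i(x)\ge1-2\kappa$. Histories as in Lemma~\ref{lem:two}(a) contribute at most $2n\theta\bar g^n$ to $\Pr_g(E_x)$, and the exceptional histories contribute $O(\kappa)$. Adding over the two marked bidders and averaging over histories,
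\begin{equation}\label{eq:window}
\E_g[N_x;\,E_x]\ge2\eta\frac{g(x)}{G(x)}\Bigl(\Pr\nolimits_g(E_x)-2n\theta\bar g^n\Bigr)-O(\kappa\eta).
\end{equation}

\emph{All windows.} Two bidders share a window with probability $O(\eta)$. Otherwise $\sum_xN_x\mathbf1_{E_x}$ is at most one, and it equals one only if the bidder of rank $k$ is marked at his own window. We have $\Pr_g(E_x)=\binom nkG(x)^k(1-G(x))^{n-k}$. Summing \eqref{eq:window} produces a Riemann sum. The estimates thus locate the $k$th highest value within $C\varepsilon$ with $\Pr_g$-probability at least
\[
2\int_\alpha^1\binom nku^{k-1}(1-u)^{n-k}\,\mathrm du-\frac{4n\theta\bar g^n}{\alpha}-O(\kappa).
\]
The first term tends to $2/k$ as $\alpha\to0$. Choose $\alpha$, then $\theta$, then $\kappa$, so that this bound exceeds $2/k-\delta/2$ for every $k$. Finally set $\varepsilon_0=\kappa^6$.
\end{proof}

\begin{remark}[One prior suffices]
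The proof uses credibility only under $\Phi_H$, and it uses no value above $3H$. The number $H$ depends on $n$, $F$, and $\delta$, but not on $\varepsilon$ or $\Delta$. The theorem therefore also holds on any interval of values that contains $[1,3H]$ and the support of $F$.
\end{remark}

\section{What Is Lost without Randomized Answers?}\label{sec:det}

Theorem~\ref{thm:main} leaves room for an exchange. A designer who tolerates a small gain from cheating might hope to keep losing values correspondingly vague, while computing the price very precisely. Deterministic answers do not permit this.

\begin{theorem}[Deterministic answers]\label{thm:det}
Fix $n\ge3$, $F$, and $\delta>0$. There is $\varepsilon_0>0$ with the following property. If $0<\Delta\le\varepsilon\le\varepsilon_0$, every $\Delta$-accurate, robustly $\varepsilon$-credible protocol with deterministic answers admits estimates that, for each $k=3,\ldots,n$, locate the $k$th highest value within $3\Delta$ with probability at least $2/k-\delta$.
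\end{theorem}

With deterministic answers, the seller can compute how a bidder with a given high value would respond. When the actual bidder responds differently, she knows that he does not have that value. If she could still sell to him, she would gain by discriminating between the two cases. Most values must therefore answer like the high value until they can no longer win. This forces the auction to advance in steps of order $\Delta$. Appendix~\ref{app:det} gives the proof.

\section{The Size of the Necessary Disclosure}\label{sec:law}

Let $\Leak^{\mathrm{rand}}(\Delta,\varepsilon)$ be the infimum of leakage over $\Delta$-accurate, robustly $\varepsilon$-credible protocols. Let $\Leak^{\mathrm{det}}(\Delta,\varepsilon)$ be the infimum over those with deterministic answers.

\begin{theorem}[The information cost of credibility]\label{thm:law}
Fix $n\ge3$ and $F$, and let $c_n=\sum_{k=3}^n2/k$. As $\varepsilon\to0$, uniformly over $0<\Delta\le\varepsilon$,
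\[
\Leak^{\mathrm{rand}}(\Delta,\varepsilon)=(c_n+o(1))\log_2\frac1\varepsilon,
\qquad
\Leak^{\mathrm{det}}(\Delta,\varepsilon)=(c_n+o(1))\log_2\frac1\Delta.
\]
\end{theorem}

\begin{proof}
For the lower bounds, fix $\delta>0$. Take the estimates of Theorem~\ref{thm:main} with $r=C\varepsilon$, or those of Theorem~\ref{thm:det} with $r=3\Delta$. Let $B_i$ be the event $|\widehat v_i/v_i-1|\le r$. Let $L_i$ be the event that $i$ is a low loser, so that $\Pr(L_i)\ge1/3$.

The mutual information in the definition of leakage is the relative entropy between two laws of $(v,Z)$. The first is the true law conditional on $L_i$. The second is obtained from it by redrawing $v_i$ given $v_{-i}$ and $L_i$, independently of $Z$. For a fixed estimate, the values satisfying $B_i$ have $F$-probability at most $C_Fr$, where $C_F$ depends only on $F$. Under the second law, $B_i$ thus has probability at most
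\[
\E\Bigl[\frac{C_Fr}{\Pr(L_i\mid v_{-i})}\Bigm|L_i\Bigr]\le3C_Fr.
\]
The data-processing inequality for the indicator of $B_i$ bounds the relative entropy below by $\Pr(B_i\mid L_i)\log_2(1/(3C_Fr))-1$. Since $\sum_i\Pr(B_i\cap L_i)\ge c_n-n\delta$, for small $r$ we obtain
\[
\Leak(P)\ge(c_n-n\delta)\log_2\frac1{3C_Fr}-n.
\]
Let $\varepsilon\to0$ and then $\delta\to0$.

For the upper bounds, use Proposition~\ref{prop:decoy} in Appendix~\ref{app:decoy}. With randomized answers, take $\zeta=\varepsilon/(4n)$ and any $J$ with $\zeta2^{-J}\le\Delta$. With deterministic answers, take $\zeta=\Delta/(4n)$ and $J=0$.
\end{proof}

In particular, for small $\varepsilon$ no $\varepsilon$-accurate, robustly $\varepsilon$-credible protocol satisfies lower-tail contextual privacy, even with randomization. The same holds if privacy is relaxed to allow any fixed number of leaked bits.

\section{Conclusion}

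Computing a second price requires almost no information about values below it. Making the computation robustly credible requires the seller to learn about $c_n$ of those values on average, and an ascending auction with two bidders at a time learns no more than that. Randomization does not reduce the number of exposed bidders. It changes the precision of their exposure, which is then set by the tolerated gain from cheating and no longer by the price increment. Asymptotically, each halving of that gain costs $c_n$ bits.

The lower bounds rest on truncated equal-revenue priors and on the option to withhold the object. We do not know the least leakage of a protocol that need only be credible under a single strictly regular prior, such as a uniform one. The corresponding question under mandatory sale is also open.

\appendix

\section{An Ascending Auction with Decoy Answers}\label{app:decoy}

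Fix $\zeta\in(0,1)$ and an integer $J\ge0$. Put $p_m=(1+\zeta)^m$. A value has \emph{level} $m$ if it lies in $[p_m,p_{m+1})$. Divide each level into $2^J$ equal half-open subintervals, labeled in increasing order by the binary strings of length $J$. A \emph{rounded value} is the left endpoint of the subinterval containing the value.

Every bidder holds one string for each level. At his own level, it is the label of his subinterval. At every other level, it is an independent, uniformly random decoy, drawn once. When $J=0$, the strings are empty and answers are deterministic.

\paragraph{The protocol.} Start with $m=0$ and with bidders 1 and 2 as the \emph{contenders}. A bidder who answers no to a threshold question is eliminated.
\begin{enumerate}[label=(\roman*)]
\item Ask the contenders for the digits of their level-$m$ strings, one position at a time, until the digits differ or the strings end.
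\item Ask the contender with the smaller string (the larger index in a tie) whether his value is at least $p_{m+1}$. If he says yes, ask the other. If both say yes, increase $m$ by one and return to (i).
\item After a contender is eliminated, ask the uncontacted bidders, in index order, whether their value is at least $p_m$. The first to say yes becomes a contender, and the protocol returns to (i). If no one does, the remaining contender wins.
\item To find the price, read the strings of the contenders eliminated at the final level, one position at a time. Stop asking a bidder once his string falls behind another. The winner pays the rounded value given by the largest string.
\end{enumerate}
The comparison in (i) ensures that a bidder who says no never needs to be recalled. The decoys keep that comparison from showing whether a bidder's value lies at the current level.

\begin{proposition}[Two contenders and decoys]\label{prop:decoy}
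The protocol is $\zeta2^{-J}$-accurate. It is robustly $\varepsilon$-credible if $\varepsilon\le1$ and $\zeta\le\varepsilon/(4n)$. Its leakage is at most $c_n\log_2(1/\zeta)+K$, where $K$ depends only on $n$ and $F$.
\end{proposition}

\begin{proof}
\emph{Accuracy.} Both contenders always have values of at least $p_m$. A contender eliminated at $m$ has level $m$, so his string is genuine. His rival either has a higher level or has a genuine string at least as large. A newcomer who says no has a level below $m$. Thus the winner has the highest rounded value. The highest rounded value among losers belongs to a contender eliminated at the final level, and (iv) finds it. Rounding changes a value by a factor of at most $1+\zeta2^{-J}$.

\emph{Credibility.} In an honest winning observation, let $p_T$ be the highest threshold put to the bidder, with $T=0$ if there is none. He has said yes to every threshold, has been asked for digits only at levels up to $T$, and pays at most $p_{T+1}$. Call an observation with these three properties a \emph{win at $T$}. In a safe run, almost every winning observation is of this form.

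Fix a prior in $\Reg$, a safe run, and a bidder $i$. Condition on the seller's randomness and on the other bidders' values and seeds. Imagine that $i$ said yes to every threshold and reported independent uniform strings $\xi_0,\xi_1,\ldots$. Let $\pi_m$ be the probability that he would win at $m$. Let $\pi_m(\sigma)$ be this probability conditional on $\xi_m=\sigma$. Then
\[
\sum_m\pi_m\le1,\qquad 2^{-J}\sum_\sigma\pi_m(\sigma)=\pi_m.
\]
Whether he wins at $m$ depends only on $\xi_0,\ldots,\xi_m$. The actual bidder therefore wins at $m$ with probability $\pi_m$ if his level exceeds $m$. He does so with probability $\pi_m(\sigma)$ if his value is in the subinterval $I_{m\sigma}$ of level $m$ labeled $\sigma$, and with probability zero if his level is lower.

Write $t_i$ for his payment, $\chi_i$ for the indicator that he wins, and $\varphi_i=R'(q_i)$. Then
\[
\E\Bigl[\frac{t_i}{1+\zeta}-\varphi_i\chi_i\Bigr]
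\le\sum_m\pi_m\,\E[p_m-\varphi_i;\,v_i\ge p_{m+1}]
+\sum_{m,\sigma}\pi_m(\sigma)\,\E[v_i-\varphi_i;\,v_i\in I_{m\sigma}].
\]
Let $Q(p)=\Pr(v_i\ge p)$. Since $\E[\varphi_i;\,v_i\ge p]=R(Q(p))\ge pQ(p)$, the first sum is nonpositive. For the second, use $v(q)-R'(q)=-qv'(q)$. If $I_{m\sigma}=[p,p')$, this gives
\[
\E[v_i-\varphi_i;\,v_i\in I_{m\sigma}]\le(p'-p)Q(p)\le\zeta2^{-J}pQ(p)\le\zeta2^{-J}R(1).
\]
The second sum is thus at most $\zeta R(1)$. The number $R(1)$ is the lowest value in the support, so $R(1)\le\E\,v_{(2)}$.

Now remove the conditioning and add over bidders. Virtual values are nonnegative and at most one bidder wins, so \eqref{eq:myerson} bounds the run's revenue by $(1+\zeta)(1+n\zeta)\E\,v_{(2)}$. Honest revenue is at least $\E\,v_{(2)}/(1+\zeta)$. Finally, $(1+\zeta)^2(1+n\zeta)\le e^{\varepsilon/2}\le1+\varepsilon$.

\emph{Leakage.} Here constants in $O(\cdot)$ depend only on $n$ and $F$. When bidder $k\ge3$ is first contacted, $m$ is the level of the second-highest value among his predecessors. He becomes a contender only if his value is one of the two highest among the first $k$, or if he shares a level with a predecessor. This has probability at most $2/k+O(\zeta)$. The two highest bidders always become contenders. The expected number of low losers who do so is therefore at most $c_n+O(\zeta)$.

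Seeds are independent of values. The information about a low loser $i$ is thus at most the conditional entropy of $Z$ given $v_{-i}$, all seeds, and the fact that he is a low loser. Given these, $Z$ is determined by whether he becomes a contender and, if so, by his level and the part of his genuine string that he reports. His level takes $O(1/\zeta)$ possible values.

He reports at most one genuine digit beyond the longest prefix that his string shares with another bidder's string for that level. This is immediate in (i). It holds in (iv) because some other loser has a higher value, so another bidder holds the largest string. A given rival's string, whether genuine or a decoy, shares the first $t$ digits with probability $O(2^{-t})$. The reported part therefore has expected length $O(1)$, and so entropy $O(1)$, for every $J$. Adding over bidders gives
\[
\Leak(P)\le\bigl(c_n+O(\zeta)\bigr)\log_2(1/\zeta)+O(1)=c_n\log_2(1/\zeta)+O(1).\qedhere
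\]
\end{proof}

\section{Proof of Theorem~\ref{thm:det}}\label{app:det}

Keep the notation and parameters of Section~\ref{sec:main}, including $g$, $\alpha$, $\theta$, and $\kappa$. Put $a=1+\Delta$ and $h=1/\theta\ge16$. When we compare executions at different profiles, the seller's seed is the same in both.

At a history, let $m_i$ be the infimum of the values consistent for $i$, and let $M_i=\max_{j\ne i}m_j$. Both are nondecreasing along an execution. The estimate of $v_i$ is the terminal value of $m_i$. Call $i$ \emph{exposed} if this estimate is at least $v_i/a^3$, in which case its relative error is at most $3\Delta$.

A history is \emph{ready for $i$} if some opponents' profile consistent with it has highest value in $[(1-\sqrt\kappa)h,\ h/a^2]$. The empty history is ready, and so is every initial segment of a ready history. Fix opponents' values $u$ and consider the execution at $(h,u)$. A value $p<h$ \emph{leaves early} if the first query to $i$ that $p$ would answer differently from $h$ is asked at a history that is ready for $i$ and has $M_i<p/a$.

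\begin{lemma}[Few values leave early]\label{lem:early}
For every $i$ and $u$, the set of $s\in(\theta,1)$ such that $1/s$ leaves early has expected Lebesgue measure $O(\sqrt\kappa)$.
\end{lemma}

\begin{proof}
Consider the following solo run under $\Phi_h$. The seller simulates $u$ while bidder $i$ answers as $h$ would. If he answers differently, she switches to a consistent profile whose highest value is below $M_i+\tau$, where $\tau>0$. If she first reaches the last ready history, she switches to a profile that shows it to be ready. She can recognize that history, because readiness is lost only through a simulated answer.

A bidder with value $h$, which has probability $1/h$, wins and pays at least $(1-\sqrt\kappa)h/a$. A bidder whose value $p$ leaves early wins if $p>a(M_i+\tau)$, and he then pays at least $1/a$. Let $\tau\to0$, and write $\nu$ for the expected measure in the statement. Lemma~\ref{lem:solo} gives $(1-\sqrt\kappa+\nu)/a\le1+C_n\varepsilon$.
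\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Take quantiles $q_1,\ldots,q_n$ and a test point $s$, all in $[3\theta,1-3\theta]$, and put $p=1/s$. Let $x$ be the largest multiple of $\theta$ strictly below $s$, so that $x\ge2\theta$. Consider four conditions on the execution at $v$.
\begin{enumerate}[label=(\arabic*)]
\item The history $\rho_x$ is ready for every bidder.
\item For each $i$, none of $v_i$, $p$, and $p/a^2$ leaves early against $v_{-i}$.
\item For some bidder whose value is at least $p$, the value $p$ is inconsistent with $\rho_x$.
\item No bidder's value lies in $[p/a^3,p)$.
\end{enumerate}

\emph{The conditions give two exposed bidders.} Assume (1)--(4), and let $r\in\{p,p/a^2\}$. Suppose that a query asked at a history $z$ before $\rho_x$ is the one that makes $r$ inconsistent for $i$. The values $r$ and $v_i$ answer earlier queries alike and this query differently. At least one of them therefore first departs from the answers of $h$ at this query or an earlier one. By (1) and (2),
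\begin{equation}\label{eq:exclude}
M_i\ge\min\{r,v_i\}/a\qquad\text{at }z.
\end{equation}

By (3) and \eqref{eq:exclude}, some bidder's lower bound reaches $p/a$ before $\rho_x$. Let $z^\circ$ be the first history at which this happens, and let $i$ be that bidder. The value $p/a^2$ is inconsistent for $i$ at $z^\circ$. By \eqref{eq:exclude}, another bidder $j$ has $m_j\ge p/a^3$ there. By (4), both $v_i$ and $v_j$ are at least $p$.

The value $p$ is still consistent for both bidders at $z^\circ$. Otherwise \eqref{eq:exclude} would give a lower bound of at least $p/a$ strictly before $z^\circ$. The executions at $(p,v_{-i})$ and $(p,v_{-j})$ therefore pass through $z^\circ$. Bidder $i$ is exposed in the first, and bidder $j$ in the second.

\emph{The conditions usually hold.} Fix $k\ge3$, and recall that $E_s$ is the event that exactly $k$ quantiles are at most $s$. We bound the Lebesgue measure of the points $(q,s)$ in $E_s$ at which a condition fails, averaged over the seller's seed.

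Lemma~\ref{lem:early} bounds the failures of (2) by $O(\sqrt\kappa)$. The failures of (4) have measure $O(\Delta)$. The exceptional event of Lemma~\ref{lem:two} contributes $O(\kappa)$.

Outside that event, two bidders have good points dense up to $x$, and $b>x+\eta$. By \eqref{eq:open}, against every bidder some point of $[a^2\theta,\ a^2\theta+O(\kappa)]$ is available. This gives (1) for small $\kappa$.

For (3), discard the case in which some quantile lies in $(x,s]$, which has measure at most $n\theta$. At least three quantiles are then at most $x$, so case (a) of Lemma~\ref{lem:two} contributes at most $2n\theta$. In case (b), some bidder $l$ has $A_l(x)\ge1-2\kappa$. His value is thus at least $p$ with conditional probability at least $1-2\kappa$. Because answers are deterministic, his posterior is uniform on his consistent quantiles, with density at least one. Those above $x$ therefore have measure at most $2\kappa$. There are at most $1/\theta$ choices of $x$, so the remaining failures of (3) have measure $O(\kappa)$.

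In total, the failures have measure at most $3n\theta+O(\sqrt\kappa)$.

\emph{Counting.} Let $X_s$ be the number of bidders $i$ with $q_i\le s$ who would be exposed at $(1/s,v_{-i})$. Exposure at that profile does not depend on $q_i$, and $\Pr_g(q_i\le s)=G(s)$. Hence
\begin{align*}
\Pr\nolimits_g(\text{the bidder of rank $k$ is exposed})
&=\int\frac{g(s)}{G(s)}\,\E_g[X_s;\,E_s]\,\mathrm ds\\
&\ge2\int_\alpha^1\binom nku^{k-1}(1-u)^{n-k}\,\mathrm du\\
&\qquad-\frac{2\bar g^{n+1}}{\alpha}\bigl(3n\theta+O(\sqrt\kappa)\bigr).
\end{align*}
Choose $\alpha$, $\theta$, and $\kappa$, in that order, so that this exceeds $2/k-\delta/2$ for every $k$, and set $\varepsilon_0=\kappa^6$. Returning from $g$ to $F$ costs at most $\delta/2$.
\end{proof}

\end{document}
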